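# Projective Splitting with Vanishing and Unbounded Proximal Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projective splitting methods of Eckstein and Svaiter find a zero of the sum of two maximal monotone operators in Hilbert space, provided the proximal parameters $\lambda_k$ and $\mu_k$ stay in a compact subinterval of $(0,\infty)$. We embed these methods in a larger family that still evaluates one resolvent of each operator per iteration, but reuses earlier evaluations and omits shallow projections. Whenever a zero exists, the new methods converge weakly to one if $\sum_k\min\{\lambda_k,1/\lambda_k\}$ and $\sum_k\min\{\mu_k,1/\mu_k\}$ both diverge. For an operator known to be a convex subdifferential, the terms of its series may be replaced by their square roots. In infinite dimension these conditions are exact: if prescribed parameter sequences violate them, no deterministic method using those resolvents converges weakly to a solution of every solvable problem in the corresponding class. In finite dimension a convergent, though impractical, method exists for all prescribed positive sequences.

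## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $\mathcal H$. We study algorithms for the problem

$$0\in A(x)+B(x) \tag{1}$$

whose $k$th iteration evaluates the resolvents $J_{\lambda_kB}=(I+\lambda_kB)^{-1}$ and $J_{\mu_kA}=(I+\mu_kA)^{-1}$ once each. Our aim is to determine which sequences of proximal parameters $\lambda_k,\mu_k>0$ allow (1) to be solved.

*Douglas-Rachford splitting* [15, 8] takes $\lambda_k=\mu_k$ constant. Its nonstationary versions and their relatives [16, 2] let the parameter change, subject to summability conditions that force it to converge. The *double-backward* method [23] uses a common parameter sequence that is square summable but not summable. When $A+B$ is maximal, it yields convergence of weighted averages.

Eckstein and Svaiter [9] obtained much more freedom by working with the extended solution set

$$S_{\rm e}(A,B)=\{(z,w)\in\mathcal H\times\mathcal H \mid w\in B(z),\ -w\in A(z)\}.$$

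Given $(z^k,w^k)$, their *projective splitting* method computes $b^k\in B(x^k)$ and $a^k\in A(y^k)$ with

$$x^k+\lambda_kb^k=z^k+\lambda_kw^k,\qquad y^k+\mu_ka^k=(1-\alpha_k)z^k+\alpha_kx^k-\mu_kw^k. \tag{2}$$

These points define a halfspace containing $S_{\rm e}(A,B)$, and the next iterate is a relaxed projection onto it. The main result [9, Proposition 9] gives weak convergence for solvable problems when

$$0<\underline\lambda\le\lambda_k,\mu_k\le\overline\lambda<\infty,\qquad \inf_k\{\mu_k/\lambda_k-(\alpha_k/2)^2\}>0. \tag{3}$$

In infinite dimension it also assumes that $A+B$ is maximal, an assumption later removed by Bauschke [3]. The method has since been extended to many operators and relative errors [10], linear compositions [1], asynchronous operation [7], and summable errors [19]; see [6] for a survey. As far as we know, the published weak convergence theorems in this line all keep the resolvent parameters of general maximal monotone operators in a compact subinterval of $(0,\infty)$.

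For a single operator, such bounds have long been known to be unnecessary. The proximal point algorithm converges if $\sum\lambda_k^2=\infty$, and for subdifferentials if $\sum\lambda_k=\infty$ [4]. Güler's accelerated method drives function values to their infimum if $\sum\sqrt{\lambda_k}=\infty$ [11].

We find the exact series conditions for two operators. Let $\mathcal C_1$ be the class of all maximal monotone operators on $\mathcal H$, and let $\mathcal C_{1/2}$ be the class of subdifferentials of closed proper convex functions. Fix exponents $\kappa_A,\kappa_B\in\{1,\frac12\}$, and suppose $A\in\mathcal C_{\kappa_A}$ and $B\in\mathcal C_{\kappa_B}$. The choice $\kappa_A=\kappa_B=1$ covers every pair. With $\omega(t)=\min\{t,1/t\}$, our condition is

$$\sum_{k=0}^\infty\omega(\lambda_k)^{\kappa_B}=\infty,\qquad \sum_{k=0}^\infty\omega(\mu_k)^{\kappa_A}=\infty. \tag{4}$$

It imposes no relation between the two sequences, and either may cluster at both $0$ and $\infty$.

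Section 2 sets up a projection framework in which the iterate moves only when the available separator is deep. Section 3 shows how a resolvent with an arbitrary parameter improves an approximation to a resolvent with a moderate one. Section 4 combines these devices. The main result, Proposition 6, gives weak convergence for solvable problems under (4), together with a residual bound.

Section 5 shows that, for prescribed sequences in infinite dimension, (4) is necessary for *any* deterministic method to converge on the whole class. Section 6 recovers [9, Proposition 9] as a special case and shows that the original method can fail under (4), so some modification is needed. It also completes the classification by treating finite dimension.

Several ingredients are borrowed. Null steps and aggregated $\varepsilon$-subgradients come from bundle methods [12]. Our error measure is that of the hybrid extragradient method [25]. Relative error tests and enlargements [5] have been used in projective splitting in [10, 18], and feeding the previous output back into a resolvent appears in [13]. The square root in (4) is an acceleration effect of the kind found in [11]. The lower bound combines the resisting oracle technique [22] with the Blaschke condition of rational approximation [26].

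Our results concern which parameters can be tolerated. We do not claim that extreme parameters make splitting faster.

## 2 Separator projection with null steps

We first describe the information stored about an operator $T\in\mathcal C_\kappa$. If $\kappa=1$, a *certificate* for $T$ is a triple $(x,b,0)$ with $b\in T(x)$. If $\kappa=\frac12$ and $T=\partial f$, put

$$\Gamma(x,b)=f(x)+f^*(b)-\langle x,b\rangle.$$

A certificate is then a triple $(x,b,\varepsilon)$ with $\Gamma(x,b)\le\varepsilon<\infty$. Our algorithms never evaluate $f$ or $f^*$.

The function $\Gamma$ is nonnegative and convex in each argument, and it vanishes exactly on $\operatorname{Gph}(T)$. If $\Gamma(x,b)<\infty$ and $(x',b')\in\operatorname{Gph}(T)$, expansion gives

$$\Gamma(x',b)+\Gamma(x,b')=\Gamma(x,b)+\langle x'-x,b'-b\rangle. \tag{5}$$

For either exponent, therefore, every certificate has $\varepsilon\ge0$ and satisfies

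$$\langle x-x',b-b'\rangle\ge-\varepsilon\qquad\forall\,(x',b')\in\operatorname{Gph}(T). \tag{6}$$

**Algorithm 1 (Projection framework with null steps)** *Given:*

- *Operators $A\in\mathcal C_{\kappa_A}$ and $B\in\mathcal C_{\kappa_B}$ for which (1) has a solution*
- *A point $p^0=(z^0,w^0)\in\mathcal H\times\mathcal H$*
- *Constants $m>0$ and $0<\underline\rho\le\overline\rho<2$.*

*For $k=0,1,\ldots$:*

1. *Obtain certificates $\mathbf b^k=(x^k,b^k,\varepsilon^B_k)$ for $B$ and $\mathbf a^k=(y^k,a^k,\varepsilon^A_k)$ for $A$.*

2. *Define*
$$\begin{aligned}
\varphi_k(z,w)&=\langle z-x^k,b^k-w\rangle+\langle z-y^k,a^k+w\rangle-\varepsilon_k^B-\varepsilon_k^A,\\
Q_k&=\|z^k-x^k\|^2+\|b^k-w^k\|^2+\|z^k-y^k\|^2+\|a^k+w^k\|^2+\varepsilon_k^B+\varepsilon_k^A.
\end{aligned}$$
*If $\varphi_k(p^k)\le mQ_k$, call the iteration* null *and set $p^{k+1}=p^k$. Otherwise call it* serious, *choose $\rho_k\in[\underline\rho,\overline\rho]$, and set*
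$$p^{k+1}=(z^{k+1},w^{k+1})=p^k-\frac{\rho_k\,\varphi_k(p^k)}{\|a^k+b^k\|^2+\|x^k-y^k\|^2}\,(a^k+b^k,\ x^k-y^k).$$

Without the $\varepsilon$ terms, $\varphi_k$ is the separator of [9].

**Lemma 1** *The function $\varphi_k$ is continuous and affine, with $\nabla\varphi_k=(a^k+b^k,x^k-y^k)$, and it is nonpositive on $S_{\rm e}(A,B)$. Serious iterations are well defined, and for all $k$,*

$$\|\nabla\varphi_k\|^2\le2Q_k,\qquad \|p^{k+1}-p^k\|\le2\sqrt{Q_k}. \tag{7}$$

*Proof.* Rearranging terms gives

$$\varphi_k(z,w)=\langle z-y^k,a^k+b^k\rangle+\langle w-b^k,x^k-y^k\rangle-\varepsilon_k^B-\varepsilon_k^A.$$

This identifies the gradient and shows that $\varphi_k(p^k)\le\sqrt{Q_k}\,\|\nabla\varphi_k\|$. At a serious iteration $\varphi_k(p^k)>0$, so $\nabla\varphi_k\ne0$, and the step has length $\rho_k\varphi_k(p^k)/\|\nabla\varphi_k\|\le2\sqrt{Q_k}$.

The first bound in (7) follows from $a^k+b^k=(a^k+w^k)+(b^k-w^k)$ and $x^k-y^k=(z^k-y^k)-(z^k-x^k)$. Nonpositivity on $S_{\rm e}(A,B)$ follows from (6), applied to each operator. □

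Let $d_0$ be the distance from $p^0$ to $S_{\rm e}(A,B)$.

**Proposition 2** *In Algorithm 1, $\{p^k\}$ is Fejér monotone with respect to $S_{\rm e}(A,B)$, and*

$$\sum_{k\ {\rm serious}}Q_k\le\frac{2d_0^2}{m^2\underline\rho(2-\overline\rho)}. \tag{8}$$

*If $Q_k\to0$, then $\{p^k\}$ converges weakly to a point of $S_{\rm e}(A,B)$.*

*Proof.* Let $p^*\in S_{\rm e}(A,B)$ and let iteration $k$ be serious. By Lemma 1, $\langle\nabla\varphi_k,p^k-p^*\rangle\ge\varphi_k(p^k)$. Hence

$$\|p^k-p^*\|^2-\|p^{k+1}-p^*\|^2\ge\rho_k(2-\rho_k)\frac{\varphi_k(p^k)^2}{\|\nabla\varphi_k\|^2}\ge\underline\rho(2-\overline\rho)\frac{m^2}{2}Q_k.$$

Null iterations leave $p^k$ unchanged, so Fejér monotonicity and (8) follow. In particular, $\{p^k\}$ is bounded.

Suppose $Q_k\to0$, and let $(\bar z,\bar w)$ be a weak cluster point of $\{p^k\}$. We show that it is in $S_{\rm e}(A,B)$ without assuming maximality of $A+B$; compare [3, 1]. By Minty's theorem [20], there are $(x',b')\in\operatorname{Gph}(B)$ and $(y',a')\in\operatorname{Gph}(A)$ with $x'+b'=\bar z+\bar w$ and $y'+a'=\bar z-\bar w$. The function

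$$\psi(z,w)=\langle z-x',w-b'\rangle+\langle z-y',-w-a'\rangle$$

is continuous and affine. Since $\{p^k\}$ is bounded and $Q_k\to0$, (6) gives

$$\psi(p^k)=\langle x^k-x',b^k-b'\rangle+\langle y^k-y',a^k-a'\rangle+o(1)\ge-Q_k+o(1).$$

Thus $0\le\psi(\bar z,\bar w)=-\|\bar z-x'\|^2-\|\bar z-y'\|^2$. It follows that $x'=y'=\bar z$ and $b'=-a'=\bar w$, so $(\bar z,\bar w)\in S_{\rm e}(A,B)$.

If $p'$ and $p''$ are two weak cluster points, Fejér monotonicity now shows that $\|p^k-p'\|^2-\|p^k-p''\|^2$ converges. Then $\langle p^k,p'-p''\rangle$ converges too, which forces $p'=p''$. □

## 3 Refining a certificate with an arbitrary resolvent

Fix $T\in\mathcal C_\kappa$, a *nominal parameter* $\eta>0$, and a *target* $s\in\mathcal H$. We regard a certificate as an approximate solution of the system $b\in T(x)$, $x+\eta b=s$, with *error*

$$G_{\eta,s}(x,b,\varepsilon)=\|x+\eta b-s\|^2+2\eta\varepsilon.$$

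**Lemma 3** *Let $(x,b,\varepsilon)$ be a certificate with error $G=G_{\eta,s}(x,b,\varepsilon)$, and let $(x^*,b^*)\in\operatorname{Gph}(T)$ satisfy $x^*+\eta b^*=s$. Then*

$$\|x-x^*\|^2+\eta^2\|b-b^*\|^2\le G. \tag{9}$$

*If also $s=z+\eta w$ and $\eta\in[\theta,1/\theta]$ with $0<\theta\le1$, then*

$$\langle z-x,b-w\rangle-\varepsilon\ge\frac\theta2\left(\|z-x\|^2+\|b-w\|^2+\varepsilon\right)-\frac G\theta. \tag{10}$$

*Proof.* The left side of (9) equals $\|x+\eta b-s\|^2-2\eta\langle x-x^*,b-b^*\rangle$, so (9) follows from (6). When $s=z+\eta w$, expanding $G$ gives

$$\langle z-x,b-w\rangle-\varepsilon=\frac1{2\eta}\|z-x\|^2+\frac\eta2\|b-w\|^2-\frac G{2\eta}.$$

Together with $\theta\varepsilon/2\le\varepsilon\le G/(2\eta)$, this proves (10). □

Suppose now that the available resolvent has some parameter $\lambda>0$, possibly far from $\eta$. Given a certificate $\mathbf t=(x,b,\varepsilon)$, put

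$$\ell=\lambda/\eta,\qquad\gamma=\omega(\ell)^\kappa,\qquad e=x+\eta b-s.$$

We define the *refinement* $\mathcal R_T(\mathbf t;\lambda,\eta,s)=(x^+,b^+,\varepsilon^+)$ by one evaluation of $J_{\lambda T}$.

If $\kappa=1$, set $\varepsilon^+=0$ and let $(x^+,b^+)$ be the point of $\operatorname{Gph}(T)$ with

$$x^++\lambda b^+=x+\lambda b-\frac{2\ell}{1+\ell}\,e. \tag{11}$$

If $\kappa=\frac12$, let $(\tilde x,\tilde b)$ be the point of $\operatorname{Gph}(T)$ with

$$\tilde x+\lambda\tilde b=x+\lambda b-\sqrt\ell\,e, \tag{12}$$

and set

$$(x^+,b^+)=\begin{cases}\big(\tilde x,\ b+\gamma(\tilde b-b)\big)&\text{if }\ell\le1,\\ \big(x+\gamma(\tilde x-x),\ \tilde b\big)&\text{if }\ell>1,\end{cases}\qquad
\varepsilon^+=(1-\gamma)\big(\varepsilon+\langle\tilde x-x,\tilde b-b\rangle\big). \tag{13}$$

When $\lambda=\eta$, both definitions return the exact solution $(x^*,b^*,0)$, whatever $\mathbf t$ is.

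**Lemma 4** *For all $\lambda,\eta>0$, the triple $\mathbf t^+=\mathcal R_T(\mathbf t;\lambda,\eta,s)$ is a certificate for $T$, and*

$$G_{\eta,s}(\mathbf t^+)\le\big(1-\omega(\lambda/\eta)^\kappa\big)\,G_{\eta,s}(\mathbf t). \tag{14}$$

*Proof.* Write $e^+=x^++\eta b^+-s$.

First let $\kappa=1$, so that $\mathbf t^+$ is a certificate by construction. Put $u=x^+-x$ and $v=\lambda(b^+-b)$. By (11),

$$e=-\frac{1+\ell}{2\ell}(u+v),\qquad e^+=e+u+\frac v\ell=\frac{\ell-1}{2\ell}(u-v).$$

Monotonicity gives $\langle u,v\rangle\ge0$, so $\|u-v\|\le\|u+v\|$. Therefore

$$\|e^+\|\le\frac{|1-\ell|}{1+\ell}\|e\|=\frac{1-\gamma}{1+\gamma}\|e\|,$$

which implies (14).

Now let $\kappa=\frac12$. By (5), both $\Gamma(\tilde x,b)$ and $\Gamma(x,\tilde b)$ are at most $\varepsilon+\langle\tilde x-x,\tilde b-b\rangle$. Since $\Gamma(\tilde x,\tilde b)=0$ and $\Gamma$ is convex in each argument, $\Gamma(x^+,b^+)\le\varepsilon^+$ in both cases of (13). Thus $\mathbf t^+$ is a certificate.

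Put $u=(\tilde x-x)/\sqrt\ell$ and $v=\sqrt\ell\,\eta(\tilde b-b)$. Then $e=-(u+v)$ by (12), and $\eta\langle\tilde x-x,\tilde b-b\rangle=\langle u,v\rangle$. From (13),

$$e^+=\begin{cases}e+\gamma u+v=-(1-\gamma)u&\text{if }\ell\le1,\\ e+u+\gamma v=-(1-\gamma)v&\text{if }\ell>1.\end{cases}$$

In either case,

$$\|e^+\|^2+2\eta\varepsilon^+\le(1-\gamma)\left(\|u\|^2+\|v\|^2+2\langle u,v\rangle+2\eta\varepsilon\right)=(1-\gamma)\,G_{\eta,s}(\mathbf t).\qquad\square$$

The same error decreases whether $\lambda$ is small or large. Small and large parameters can therefore be mixed in any order, with no restart and no knowledge of future values.

## 4 An enlarged family of projective splitting methods

We now obtain the certificates in Algorithm 1 by one refinement per operator. The parameters $\lambda_k$ and $\mu_k$ are those of the resolvents actually evaluated. The nominal parameters $\eta_k$ and $\nu_k$ enter only as coefficients in vector operations.

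**Algorithm 2 (Projective splitting with unrestricted parameters)** *Given:*

- *The data of Algorithm 1*
- *A constant $\theta$ with $2m<\theta\le1$*
- *Initial certificates $\mathbf b^{-1}$ for $B$ and $\mathbf a^{-1}$ for $A$.*

*For $k=0,1,\ldots$:*

1. *Take any $\lambda_k,\mu_k>0$. If $k=0$ or iteration $k-1$ was serious, choose any $\eta_k,\nu_k\in[\theta,1/\theta]$ and $\alpha_k\in[-1/\theta,1/\theta]$. Otherwise set $\eta_k=\eta_{k-1}$, $\nu_k=\nu_{k-1}$ and $\alpha_k=0$. Compute*
$$\begin{aligned}
\mathbf b^k&=\mathcal R_B\big(\mathbf b^{k-1};\ \lambda_k,\ \eta_k,\ z^k+\eta_kw^k\big),\\
\mathbf a^k&=\mathcal R_A\big(\mathbf a^{k-1};\ \mu_k,\ \nu_k,\ (1-\alpha_k)z^k+\alpha_kx^k-\nu_kw^k\big).
\end{aligned}$$

2. *Perform step 2 of Algorithm 1.*

Any one evaluation of each resolvent supplies initial certificates. Each iteration then evaluates $J_{\lambda_kB}$ and $J_{\mu_kA}$ once, and the method stores a fixed number of vectors.

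We give the analysis in two propositions. The first controls $Q_k$ at null iterations, where (8) gives no information. The second deduces convergence. In both, $C$ denotes positive constants that depend only on $\theta$, $m$, $\underline\rho$ and $\overline\rho$. For a finite set $I$ of indices, define

$$\tau(I)=\min\Big\{\sum_{i\in I}\omega(\lambda_i)^{\kappa_B},\ \sum_{i\in I}\omega(\mu_i)^{\kappa_A}\Big\}.$$

**Proposition 5** *In Algorithm 2,*

$$Q_{k+1}\le CQ_k\qquad\forall\,k\ge0. \tag{15}$$

*If $j\le k$ and iterations $j,\ldots,k$ are all null, then*

$$Q_k\le CQ_j\exp\big(-\theta\,\tau(\{j+1,\ldots,k\})\big). \tag{16}$$

*Proof.* By (7), each of the vectors

$$x^k-z^{k+1},\qquad b^k-w^{k+1},\qquad y^k-z^{k+1},\qquad a^k+w^{k+1}$$

has norm at most $3\sqrt{Q_k}$. Hence $\mathbf b^k$ has error at most $CQ_k$ for the nominal parameter and target used for $B$ at iteration $k+1$. By Lemma 4, so does $\mathbf b^{k+1}$. It follows that $\varepsilon^B_{k+1}\le CQ_k$. By (9), the pairs $(x^k,b^k)$ and $(x^{k+1},b^{k+1})$ are within $C\sqrt{Q_k}$ of a common point. Therefore

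$$\|z^{k+1}-x^{k+1}\|^2+\|b^{k+1}-w^{k+1}\|^2+\varepsilon^B_{k+1}\le CQ_k.$$

Since $|\alpha_{k+1}|\le1/\theta$, the target for $A$ at iteration $k+1$ is then within $C\sqrt{Q_k}$ of $z^{k+1}-\nu_{k+1}w^{k+1}$. So $\mathbf a^k$ has error at most $CQ_k$ for that target, and the same argument bounds the remaining terms of $Q_{k+1}$. This proves (15).

For (16), note that $(z^i,w^i,\eta_i,\nu_i)$ has a constant value $(z,w,\eta,\nu)$ for $j\le i\le k$, and that $\alpha_i=0$ for $j<i\le k$. Put

$$G_i=G_{\eta,\,z+\eta w}(\mathbf b^i)+G_{\nu,\,z-\nu w}(\mathbf a^i).$$

The definitions give $G_j\le CQ_j$. Because $\omega(tt')\ge\omega(t)\omega(t')$ for $t,t'>0$, we have

$$\omega(\lambda_i/\eta)^{\kappa_B}\ge\theta\,\omega(\lambda_i)^{\kappa_B},\qquad \omega(\mu_i/\nu)^{\kappa_A}\ge\theta\,\omega(\mu_i)^{\kappa_A}.$$

Applying Lemma 4 to each operator for $i=j+1,\ldots,k$ yields

$$G_k\le CQ_j\exp\big(-\theta\,\tau(\{j+1,\ldots,k\})\big).$$

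Finally, apply (10) to $B$ at $(z,w)$ and to $A$ at $(z,-w)$, and add. Since iteration $k$ is null,

$$mQ_k\ge\varphi_k(p^k)\ge\frac\theta2Q_k-\frac{G_k}\theta.$$

As $m<\theta/2$, we obtain $Q_k\le CG_k$, and (16) follows. □

Call an interval $I$ of indices an *epoch* if $\tau(I)\ge1$. Let $n(N)$ be the largest number of disjoint epochs contained in $\{0,\ldots,N\}$.

**Proposition 6** *Let $A\in\mathcal C_{\kappa_A}$ and $B\in\mathcal C_{\kappa_B}$, and suppose (1) has a solution. If the parameters of Algorithm 2 satisfy (4), then $Q_k\to0$, and there is $(z^\infty,w^\infty)\in S_{\rm e}(A,B)$ such that*

$$z^k,\,x^k,\,y^k\rightharpoonup z^\infty,\qquad w^k,\,b^k,\,-a^k\rightharpoonup w^\infty.$$

*Also, $x^k-y^k\to0$ and $a^k+b^k\to0$ strongly, and $\varepsilon_k^A,\varepsilon_k^B\to0$. Whether or not (4) holds, for every $N\ge0$,*

$$n(N)\min_{0\le k\le N}Q_k\le C\,(d_0^2+Q_0). \tag{17}$$

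*Proof.* If only finitely many iterations are serious, then all iterations from some index $j$ onward are null. In that case (16) and (4) give $Q_k\to0$.

If infinitely many are serious, then $Q_i\to0$ along the serious indices by (8). Let $k$ be a null index beyond the first serious one, and let $i<k$ be the latest serious index. By (16) and (15), $Q_k\le CQ_{i+1}\le CQ_i$. Since $i\to\infty$ as $k\to\infty$, again $Q_k\to0$.

Proposition 2 now gives weak convergence of $(z^k,w^k)$ to a point of $S_{\rm e}(A,B)$. The other limits follow from the definition of $Q_k$.

To prove (17), put $q=\min_{k\le N}Q_k$ and fix $n(N)$ disjoint epochs in $\{0,\ldots,N\}$. Let $n_s$ be the number of serious indices in this range, so that $n_sq\le Cd_0^2$ by (8). The null indices in the range form at most $n_s+1$ maximal runs. Thus at most $2n_s+1$ of the epochs contain a serious index or the first index of a run. These contribute at most $Cd_0^2+Q_0$ to $n(N)q$.

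Every other epoch lies in $\{j+1,\ldots,k\}$ for some run $\{j,\ldots,k\}$. If a run contains $h$ such epochs, then (16) gives

$$hq\le hQ_k\le CQ_j\,h\exp(-\theta h)\le CQ_j.$$

Either $j=0$, or $j-1$ is serious and $Q_j\le CQ_{j-1}$. Summing over the runs and using (8) proves (17). □

The proof concerns a single run of the algorithm, so the parameters may be chosen adaptively. Estimate (17) has the form of the pointwise complexity bound of [17], with epochs in place of iterations.

For an operator treated with exponent $1$, all certificates are exact points of its graph. With exponent $\frac12$, they are $\varepsilon$-subgradient pairs whose tolerances tend to zero.

## 5 Necessity of the series conditions

Fix sequences $\{\lambda_k\},\{\mu_k\}\subset(0,\infty)$. A *deterministic method* for these sequences is a procedure that, at iteration $k$, evaluates $J_{\lambda_kB}$ at one point and $J_{\mu_kA}$ at one point, in either order, and then outputs some $z^k\in\mathcal H$. The evaluation points and outputs may be arbitrary functions of the answers received so far. The method may know both sequences in advance and use unlimited memory.

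We call the method *convergent on* $\mathcal C_{\kappa_A}\times\mathcal C_{\kappa_B}$ if $\{z^k\}$ converges weakly to a solution of (1) for every solvable pair $(A,B)$ in that class.

We will construct two operators that give the method identical answers but lead to different solutions. The construction rests on the following incompleteness property of rational functions, which is classical in substance [26].

**Lemma 7** *Let $\kappa\in\{1,\frac12\}$, and let $\ell_k\in(0,\infty)\setminus\{1\}$ satisfy $\sum_k\omega(\ell_k)^\kappa<\infty$. Put $c_k=(1-\ell_k)/(1+\ell_k)$. There exist a real Hilbert space, a linear operator $M$ on it with $\|M\|\le1$, and orthonormal vectors $g_0,g_1,\ldots$ with the following properties. Here $\mathcal K_k=\operatorname{span}\{g_0,\ldots,g_k\}$, and $\mathcal K$ is the closure of $\bigcup_k\mathcal K_k$.*

*(i) If $F\in\mathcal K_k$, then $(I+c_kM)^{-1}F$ and $M(I+c_kM)^{-1}F$ belong to $\mathcal K_{k+1}$.*

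*(ii) $Mg_0\notin\mathcal K$.*

*(iii) If $\kappa=\frac12$, then $M$ is self-adjoint.*

*Proof.* Take the complex-valued $L^2$ space of the unit circle, with normalized arc length and the real inner product $\operatorname{Re}\int F\overline H$. Let $M$ be multiplication by

$$u(\zeta)=\begin{cases}1/\zeta&\text{if }\kappa=1,\\ (\zeta+1/\zeta)/2&\text{if }\kappa=\frac12.\end{cases}$$

Then $\|M\|\le1$ and (iii) holds. Define

$$\mathcal K_k=\Big\{\frac{P(u)}{\prod_{j<k}(1+c_ju)}\ \Big|\ P\text{ a real polynomial of degree at most }k\Big\}.$$

These spaces are nested, have dimension $k+1$, and satisfy (i). Choose $g_0=1$ and obtain $g_1,g_2,\ldots$ by orthonormalization.

To prove (ii), put $r_j=(1-\ell_j^\kappa)/(1+\ell_j^\kappa)$. Then $0<|r_j|<1$ and $1-|r_j|\le2\omega(\ell_j)^\kappa$, so $\Pi=\prod_j|r_j|>0$. We have $c_j=r_j$ if $\kappa=1$, and $c_j=2r_j/(1+r_j^2)$ if $\kappa=\frac12$. In these two cases, respectively,

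$$1+c_ju(\zeta)=\frac{\zeta+r_j}{\zeta},\qquad 1+c_ju(\zeta)=\frac{(\zeta+r_j)(1+r_j\zeta)}{(1+r_j^2)\,\zeta}.$$

The Blaschke product

$$\Psi_k(\zeta)=\zeta\prod_{j<k}\frac{\zeta+r_j}{1+r_j\zeta}$$

has modulus one on the circle. For $F\in\mathcal K_k$ with numerator $P(u)$, the function $F\Psi_k$ is a constant multiple of

$$\frac{\zeta\cdot\zeta^kP(u(\zeta))}{\prod_{j<k}(1+r_j\zeta)^{1/\kappa}}.$$

Since $\zeta^kP(u(\zeta))$ is a polynomial, this function is holomorphic near the closed unit disc and vanishes at the origin. Hence $\int F\Psi_k=0$.

The function $u\Psi_k$ is also holomorphic near the closed disc, and its value at the origin is $\kappa\prod_{j<k}r_j$. Consequently

$$\|Mg_0-F\|\ge\Big|\int(u-F)\Psi_k\Big|=\kappa\prod_{j<k}|r_j|\ge\kappa\Pi.$$

This bound is independent of $k$ and $F$, which proves (ii). □

**Proposition 8** *Let $\mathcal H$ be infinite-dimensional, and suppose one of the series in (4) converges. Then no deterministic method for $\{\lambda_k\}$ and $\{\mu_k\}$ is convergent on $\mathcal C_{\kappa_A}\times\mathcal C_{\kappa_B}$.*

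*Proof.* By symmetry, assume the series for $B$ converges, and write $\kappa=\kappa_B$. Choose $\eta>0$ different from every $\lambda_k$, and put $\ell_k=\lambda_k/\eta$. Since $\omega(\ell_k)\le\omega(\lambda_k)/\omega(\eta)$, Lemma 7 applies, and we adopt its notation.

For a linear operator $U$ on $\mathcal H$ with $\|U\|\le1$, define $B_U$ by

$$\operatorname{Gph}(B_U)=\Big\{\Big(\frac{\xi+U\xi}2,\ \frac{\xi-U\xi}{2\eta}\Big)\ \Big|\ \xi\in\mathcal H\Big\}.$$

This operator is maximal monotone, with $J_{\eta B_U}=(I+U)/2$ [20]. If $U$ is self-adjoint, then $(I+U)/2$ is nonexpansive and is the gradient of a convex function. By Moreau's characterization [21], any such map is a proximal mapping, so $B_U\in\mathcal C_{1/2}$. Substitution in the graph shows that

$$J_{\lambda_kB_U}(t)=\frac1{1+\ell_k}\Big(\xi+\frac{t-\xi}{c_k}\Big)\qquad\text{whenever }\ \xi+c_kU\xi=t. \tag{18}$$

Fix orthonormal vectors $h_*,h_0\in\mathcal H$, and let $A(x)=(x-h_0)/\eta$. This operator belongs to both classes. The unique zero of $A+B_U$ is $(h_0+Uh_0)/2$.

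Now run a given deterministic method, answering its requests about $A$ truthfully. Suppose it requests $J_{\lambda_kB}(t^k)$, with $h_0,\ldots,h_k$ already chosen. Choose a unit vector

$$h_{k+1}\perp\{h_*,h_0,\ldots,h_k,t^0,\ldots,t^k\}.$$

Let $\Phi$ be the linear isometry with $\Phi g_j=h_j$, which is so far defined on $\mathcal K_{k+1}$. Put

$$F_k=\sum_{j\le k}\langle t^k,h_j\rangle g_j,\qquad H_k=(I+c_kM)^{-1}F_k,\qquad \xi^k=\Phi H_k+t^k-\Phi F_k.$$

By Lemma 7(i), $\xi^k$ is well defined. Answer with the right side of the formula in (18), taking $t=t^k$ and $\xi=\xi^k$.

This determines an infinite run with outputs $\{z^k\}$. It also determines an isometry $\Phi:\mathcal K\to\mathcal H$ whose range is orthogonal to $h_*$. Since $h_j\perp t^k$ for $j>k$, we have $\Phi^*t^k=F_k$, and hence $\Phi^*\xi^k=H_k$.

It remains to find two operators consistent with this run. Let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$, and put

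$$M_0=P_{\mathcal K}M|_{\mathcal K},\qquad W=(I-P_{\mathcal K})M|_{\mathcal K},\qquad\delta=\|Wg_0\|.$$

From $\|M\|\le1$ and Lemma 7,

$$M_0^*M_0+W^*W\le I,\qquad\delta>0,\qquad WH_k=0\quad\forall\,k. \tag{19}$$

Define $U_\pm=\Phi M_0\Phi^*\pm E$, where

$$E\xi=\begin{cases}\delta^{-1}\langle W\Phi^*\xi,Wg_0\rangle\,h_*&\text{if }\kappa=1,\\ \frac12\Phi W^*W\Phi^*\xi&\text{if }\kappa=\frac12.\end{cases}$$

If $\kappa=1$, orthogonality and (19) give

$$\|U_\pm\xi\|^2\le\|M_0\Phi^*\xi\|^2+\|W\Phi^*\xi\|^2\le\|\xi\|^2.$$

If $\kappa=\frac12$, then $M_0$ is self-adjoint, and for both signs

$$0\le W^*W\le I-M_0^2=2(I\pm M_0)-(I\pm M_0)^2\le2(I\pm M_0).$$

Thus $-I\le M_0\pm\frac12W^*W\le I$, so the operators $U_\pm$ are self-adjoint and have norm at most one. In either case, $B_{U_\pm}\in\mathcal C_\kappa$.

By (19), $E\xi^k=0$ and $M_0H_k=MH_k$. Therefore

$$\xi^k+c_kU_\pm\xi^k=\Phi(I+c_kM)H_k+t^k-\Phi F_k=t^k.$$

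In view of (18), every answer given was correct for both $B_{U_+}$ and $B_{U_-}$. By induction, the method produces the same sequence $\{z^k\}$ on the two problems.

Their unique solutions differ by $Eh_0$. If $\kappa=1$, then $Eh_0=\delta h_*\ne0$. If $\kappa=\frac12$, then $\langle Eh_0,h_0\rangle=\delta^2/2>0$. So $\{z^k\}$ cannot converge weakly to both solutions. □

In the self-adjoint case, the two operators reflect the nonuniqueness of extensions of a symmetric contraction studied by Krein [14].

In these examples $A+B$ is maximal and strongly monotone, so adding those assumptions would not weaken (4). The proof also allows the method to know $A$ completely. Since the outputs are arbitrary, it covers averaged sequences as well.

## 6 Special cases and consequences

### 6.1 Bounded parameters: the Eckstein-Svaiter method

Suppose (3) holds, so that $\{\alpha_k\}$ is bounded. Choose $\theta$ small enough that $\lambda_k,\mu_k\in[\theta,1/\theta]$ and $|\alpha_k|\le1/\theta$ for all $k$. With $\eta_k=\lambda_k$ and $\nu_k=\mu_k$, both refinements are exact, and step 1 of Algorithm 2 becomes (2).

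By [9, Proposition 7] and (3), there is $\xi>0$, independent of $k$, with

$$\varphi_k(p^k)\ge\xi\left(\|z^k-x^k\|^2+\|z^k-y^k\|^2\right).$$

By (2), $b^k-w^k$ and $a^k+w^k$ are linear combinations of $z^k-x^k$ and $z^k-y^k$ with bounded coefficients. Hence $\varphi_k(p^k)\ge m_0Q_k$ for some $m_0>0$.

Take $m<\min\{m_0,\theta/2\}$. Every iteration is then serious unless $Q_k=0$, in which case the method of [9] halts at a solution. The two methods therefore have the same iterates, and Proposition 6 contains the weak convergence result [9, Proposition 9].

### 6.2 Power-law parameters

Let $\lambda_k=(k+1)^{\beta}$ and $\mu_k=(k+1)^{\beta'}$, with real exponents of either sign. Put $\sigma=\max\{\kappa_B|\beta|,\kappa_A|\beta'|\}$. Condition (4) holds exactly when $\sigma\le1$. The admissible range is thus $|\beta|,|\beta'|\le1$ for general operators, and $|\beta|,|\beta'|\le2$ for two subdifferentials.

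Grouping consecutive indices gives $n(N)\ge\lfloor\frac12\sum_{k\le N}(k+1)^{-\sigma}\rfloor$. By (17),

$$\min_{k\le N}Q_k=\begin{cases}O(N^{\sigma-1})&\text{if }\sigma<1,\\ O(1/\log N)&\text{if }\sigma=1.\end{cases}$$

The original method does not converge throughout this range, as the standard rotation example shows. Let $A=B$ be rotation by a right angle in $\mathbb R^2$, so that the only solution is $0$. Run the method of [9] with

$$z^0\ne0,\qquad w^0=0,\qquad\alpha_k=0,\qquad\rho_k=1,\qquad\lambda_k=\mu_k=\frac1{k+1}.$$

Inductively, $w^k=0$, $x^k=y^k=J_{\lambda_kB}(z^k)$ and $a^k=b^k$. The separator has value $2\lambda_k\|b^k\|^2$ at the iterate and gradient $(2b^k,0)$, so $z^{k+1}=z^k-\lambda_kb^k=x^k$. Hence $\|z^{k+1}\|^2=\|z^k\|^2/(1+\lambda_k^2)$, and $\|z^k\|$ has a positive limit. Algorithm 2 converges on this problem using the same resolvents.

### 6.3 Finite dimension and the full classification

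The proof of Proposition 8 needs a new orthogonal direction at each iteration. In finite dimension its conclusion is false, because exhaustive sampling eventually determines any resolvent value to any accuracy.

**Proposition 9** *Let $\mathcal H$ be a real Hilbert space, let $\kappa_A,\kappa_B\in\{1,\frac12\}$, and prescribe $\{\lambda_k\},\{\mu_k\}\subset(0,\infty)$. A deterministic method for these sequences that is convergent on $\mathcal C_{\kappa_A}\times\mathcal C_{\kappa_B}$ exists if and only if $\mathcal H$ is finite-dimensional or (4) holds.*

*Proof.* Necessity is Proposition 8. If (4) holds, use iteration $0$ to obtain initial certificates. Then run Algorithm 2 on the remaining parameters, for instance with $\theta=1$, $m=\frac14$, $\alpha_k=0$ and $\rho_k=1$. Dropping one term does not affect (4), so Proposition 6 applies.

Now let $\mathcal H$ be finite-dimensional. Evaluate $J_{\lambda_kB}$ at the points $t^k$ of Lemma 10 in Appendix A, obtaining $(x^k,b^k)\in\operatorname{Gph}(B)$. For $s\in\mathcal H$, the set

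$$D_k(s)=\{x\mid\langle x^j-x,\ b^j-(s-x)\rangle\ge0\ \text{ for all }j\le k\}$$

is an intersection of closed balls, and it is determined by the answers received. These compact sets decrease with $k$. By Lemma 10, their intersection is $\{J_B(s)\}$, so their diameters tend to zero. By waiting until the diameter is small, the method can therefore obtain $J_B(s)$ to any prescribed accuracy. The same holds for $J_A$.

Use these approximations to carry out the recursion

$$\|u^n-J_B(s^n)\|\le2^{-n},\qquad\|v^n-J_A(2u^n-s^n)\|\le2^{-n},\qquad s^{n+1}=s^n+v^n-u^n.$$

At each iteration, output the latest available $u^n$, or $0$ if there is none yet. This is Douglas-Rachford splitting with summable errors. By [8, Theorem 7], if (1) is solvable then $s^n\to z+w$ for some $(z,w)\in S_{\rm e}(A,B)$. Hence $u^n\to J_B(z+w)=z$. □

The sampling method establishes existence only, and we do not propose it for computation.

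## A A sampling lemma for finite dimension

We use two standard finite-dimensional facts [24, Chapter 12]. First, if $T$ is maximal monotone, then $D=\operatorname{cl}\operatorname{dom}T$ is convex and $\operatorname{ri}D\subseteq\operatorname{dom}T$. Second, a monotone operator is locally bounded at every interior point of its domain.

**Lemma 10** *Let $\mathcal H$ be finite-dimensional and let $\{\lambda_k\}\subset(0,\infty)$. There is a sequence $\{t^k\}\subset\mathcal H$ with the following property. Let $T$ be any maximal monotone operator, and let $(x^k,b^k)\in\operatorname{Gph}(T)$ satisfy $x^k+\lambda_kb^k=t^k$. Then every pair $(x',b')$ with*

$$\langle x^k-x',b^k-b'\rangle\ge0\qquad\forall\,k \tag{20}$$

*belongs to $\operatorname{Gph}(T)$.*

*Proof.* Pass to a subsequence along which $\lambda_k\to\lambda_\infty\in[0,\infty]$, setting $t^k=0$ at the other indices. Along this subsequence, choose points $d^k$ that have every point of $\mathcal H$ as a cluster point, and put $t^k=\max\{1,\lambda_k\}d^k$.

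Call a pair *compatible* if it satisfies (20). Every point of $\operatorname{Gph}(T)$ is compatible, and every compatible pair satisfies

$$\|x^k-x'\|^2+\lambda_k^2\|b^k-b'\|^2\le\|t^k-x'-\lambda_kb'\|^2. \tag{21}$$

Fix a compatible pair $(x',b')$.

Suppose first that $0<\lambda_\infty<\infty$. Take a subsequence with $t^k\to x'+\lambda_\infty b'$. By (21), $(x^k,b^k)\to(x',b')$ along it. Since $\operatorname{Gph}(T)$ is closed, it contains $(x',b')$.

Suppose next that $\lambda_\infty=0$. Taking $t^k\to x'$ in (21) shows that $x'\in D=\operatorname{cl}\operatorname{dom}T$. Let $L$ be the subspace parallel to the affine hull of $D$, and let $P_L$ be the projection onto it.

For $t\in\operatorname{ri}D$, take a subsequence with $t^k\to t$. Applying (21) to a point of $\operatorname{Gph}(T)$ with first component $t$ gives $x^k\to t$. The operator $P_LT$ is monotone on the affine hull of $D$, and hence locally bounded at $t$. Thus $\{P_Lb^k\}$ has a cluster point $v_t$ along this subsequence. Since $D-D\subseteq L$, taking limits in (20) gives

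$$\langle t-\hat x,\ v_t-\hat b\rangle\ge0\qquad\text{for every compatible }(\hat x,\hat b)\text{ with }\hat x\in D. \tag{22}$$

Now take any $(x,b)\in\operatorname{Gph}(T)$, and fix $(\bar x,\bar b)\in\operatorname{Gph}(T)$ with $\bar x\in\operatorname{ri}D$. For $0<\epsilon<1$, the point

$$t=\tfrac{1-\epsilon}2(x+x')+\epsilon\bar x$$

lies in $\operatorname{ri}D$. Add the inequalities (22) for $(x,b)$, $(x',b')$ and $(\bar x,\bar b)$, with weights $\frac{1-\epsilon}2$, $\frac{1-\epsilon}2$ and $\epsilon$. The terms containing $v_t$ cancel, leaving

$$\tfrac{1-\epsilon}2\big(\langle x-t,b\rangle+\langle x'-t,b'\rangle\big)+\epsilon\langle\bar x-t,\bar b\rangle\ge0.$$

Letting $\epsilon\to0$ gives $\langle x-x',b-b'\rangle\ge0$. By maximality, $(x',b')\in\operatorname{Gph}(T)$.

Finally, suppose $\lambda_\infty=\infty$. Then $b^k+\lambda_k^{-1}x^k=d^k$ for all large $k$ in the subsequence, and the preceding case applies to $T^{-1}$ with parameters $1/\lambda_k$. □
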